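\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A M\"untz-Type Criterion for Higher-Order Jackson Inequalities with Fractional and Mixed Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which mixtures of activation functions can exploit higher smoothness. A normalized mixture of $n$ prescribed logistic slopes, or of $n$ prescribed fractional powers, is a quotient of two exponential sums with $n$ prescribed exponents. For arbitrary real exponents we give a necessary and sufficient condition for the optimal Jackson rate $n^{-r}$ to hold on every compact interval for all orders $r$, and another for it to hold for some order $r>1$. Both ask for the divergence of an explicit sum of M\"untz type. The rates are attained by stable linear sampling operators, while the lower bounds apply to all quotients. For an increasing sequence with nondecreasing gaps there is a dichotomy: every order is attained if $\lambda_n=O(n^2/\log n)$, and otherwise no order above one is attained. The lower bounds rest on weighted estimates for the $\bar\partial$ equation.
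\end{abstract}

\tableofcontents

\section{Introduction}

Neural network operators recover a function from its samples by means of normalized activation functions \cite{CS}. Santos and Sales \cite{SS} proposed that fractional and mixed activations should let such operators benefit from higher smoothness. They stated a second-order Jackson inequality for operators built from $\phi(x)=1/(1+q^{A\theta|x|^\alpha})$. Since $\phi$ is even, their operators annihilate constants, so the inequality fails as stated. Their question remains: which mixtures deliver higher order?

Mixtures are not defined in \cite{SS}. The function $\phi$ is a two-term case of the first of the following quotients, and we take these as our model:
\begin{equation}\label{mix}
\frac{\sum_{j=1}^n a_jq^{\theta_j|x|^\alpha}}{\sum_{j=1}^n b_jq^{\theta_j|x|^\alpha}},
\qquad
\frac{\sum_{j=1}^n a_jx^{\alpha_j}}{\sum_{j=1}^n b_jx^{\alpha_j}}.
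\end{equation}
Only the coefficients $a_j,b_j$ are free. In the variable $t=|x|^\alpha$, respectively $t=\log x$, both are quotients of sums of prescribed exponentials $e^{\lambda_jt}$.

These are the M\"untz rational functions. Somorjai \cite{So} and Bak and Newman \cite{BN} showed that they are dense even when the sums themselves are not; see also \cite{Z1}. Newman \cite{N} asked about the rate. Estimates under hypotheses on the exponents were given by Bak \cite{B} and by von Golitschek and Leviatan \cite{GL}, and Zhou \cite{Z2} found a counterexample for general Markov systems. The published estimates known to us concern first-order smoothness. For the sums themselves the rate is described by the M\"untz--Jackson theorems \cite{GN}. We know of no higher-order counterpart for quotients with general exponents.

This work provides one. Theorem \ref{criterion} characterizes the exponent sets that attain all orders, and those that attain some order above one. Theorem \ref{threshold} identifies $n^2/\log n$ as the critical growth. For example, the exponents $k^\beta$ attain every order if $0<\beta<2$ and no order above one if $\beta\ge2$, although their linear span is dense only for $\beta\le1$. Our denominators use Somorjai's device of letting each exponential dominate on its own subinterval. The lower bound uses H\"ormander's theorem \cite{H}, with singular weights of the kind used for interpolation by Berndtsson and Ortega-Cerd\`a \cite{BO}.

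\section{Mathematical Background}

Let $\Lambda\subset\mathbb R$ be finite and nonempty, and let $E(\Lambda)$ be the complex span of $e^{\lambda t}$, $\lambda\in\Lambda$. This space is translation invariant, so we work on $J=[0,L]$. For real $r\ge1$, $C^r(J)$ carries its usual norm, which is the H\"older norm if $r$ is not an integer. Set
\[
R(f;\Lambda)=\inf_{P,Q}\|f-P/Q\|_\infty,\qquad
\mathcal E_r(\Lambda,L)=\sup_{\|f\|_{C^r(J)}\le1}R(f;\Lambda),
\]
where $P,Q\in E(\Lambda)$ and $Q$ has no zero in $J$. Our theorems hold whether the supremum is over real-valued or complex-valued $f$.

The concentration of $\Lambda$ near $x\in\mathbb R$, at scale $\nu\ge1$, is measured by
\begin{equation}
\sigma(x,\nu)=\prod_{\mu\in\Lambda}\min\Big\{1,\frac{\max(1,|x-\mu|)}{\nu}\Big\}.
\end{equation}
For $\lambda\in\Lambda$ it is continuous and nonincreasing in $\nu$, and $\sigma(\lambda,\nu)\le1/\nu$. Given $p>0$ and $m\ge2$, define
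\begin{equation}
\nu_\lambda=\min\{\nu\ge m:\sigma(\lambda,\nu)\le m^{-p}\},\qquad
\rho(x)=\min_{\lambda\in\Lambda}\big(\nu_\lambda+|x-\lambda|\big).
\end{equation}
The function $\rho$ is $1$-Lipschitz, $\rho\ge m$, and $\rho(\lambda)\le\nu_\lambda$. The role of M\"untz's sum $\sum1/\lambda$ is played by
\begin{equation}
M_p(\Lambda,m)=\sum_{\mu\in\Lambda}\frac1{\rho(\mu)}.
\end{equation}

We need three lemmas, which are proved in the appendix. The first is a local approximation estimate.

\begin{lemma}\label{local}
Let $1\le m\le\nu$ and $w\ge28\nu$, and let $A\subset[-\nu,w/2]$ be finite and nonempty. Put
\[
s=\sum_{d\in A}\frac1{\nu+|d|},\qquad
\tau=\prod_{d\in A,\ |d|\le\nu}\frac{\max(1,|d|)}{\nu},
\]
and let $0\le\ell\le s/14$. There is a linear map $g\mapsto P_g$ from $C^\infty(\mathbb R)$ to $E(A)$ such that, if $|g^{(j)}|\le X+Ym^j$ on $\mathbb R$ for all $j\ge0$, with $X,Y\ge0$, then
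\[
|g(t)-P_g(t)|\le(X\tau+Y)\max\{e^{-7\nu(t+\ell)},e^{wt}\},\qquad t\in\mathbb R.
\]
\end{lemma}

For the other two, let $h\in C^1(\mathbb R)$ be strictly convex with $0\le h'\le L$. Write $z=x+iy$, and regard $h$ as a function of $z$ through $x$. Let $\mathcal F$ be the space of entire functions with
\[
\|\Psi\|^2=\frac1{2\pi}\int_{\mathbb C}|\Psi|^2e^{-2h}\,dx\,dy<\infty.
\]
Vertical translations are isometries of $\mathcal F$. For a finite sum $F(t)=\sum_\zeta c_\zeta e^{\zeta t}$ with complex exponents, put $\langle\Psi,F\rangle=\sum_\zeta c_\zeta\Psi(\zeta)$.

\begin{lemma}\label{dual}
For each nonzero $Q\in E(\Lambda)$ there is a nonzero $\Phi\in\mathcal F$ such that $\langle\Phi,Q\rangle=\|\Phi\|^2$ and
\[
|\langle\Psi,F\rangle|\le\varepsilon\|\Psi\|\,\|\Phi\|
\]
for all $\Psi\in\mathcal F$ and all exponential sums $F$ with $|F|\le\varepsilon|Q|$ on $J$.
\end{lemma}

\begin{lemma}\label{interp}
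Let $Z\subset\mathbb C$ be finite. Let $V\le0$ satisfy $V(z)\le\log|z-\zeta|+O(1)$ near each $\zeta\in Z$. Suppose that $h+V$ is subharmonic, with $\Delta(h+V)\ge\varpi$ for a positive continuous function $\varpi$. If $\chi:\mathbb C\to[0,1]$ is Lipschitz and $\Theta\in\mathcal F$, there is $\Psi\in\mathcal F$ with $\Psi=\chi\Theta$ on $Z$ and
\[
\|\Psi\|\le\|\Theta\|+C\Big(\int_{\mathbb C}\frac{|\nabla\chi|^2e^{-2V}}{\varpi}\,|\Theta|^2e^{-2h}\Big)^{1/2},
\]
provided the integral is finite. The constant $C$ is absolute.
\end{lemma}

\section{Main Results}

\subsection{Jackson-Type Inequalities}

\begin{theorem}[Jackson Inequality and Stability]\label{direct}
Let $r\ge1$, $m\ge2$ and $M_r(\Lambda,m)\ge1000L$. There are a nonzero $Q\in E(\Lambda)$ with nonnegative coefficients and functions $W_k\in E(\Lambda)/Q$ such that the operator
\[
Sf=\sum_{k=0}^Nf(kL/N)\,W_k,\qquad N=\lceil r\rceil\lceil m\rceil,
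\]
satisfies
\begin{equation}\label{jack}
\|Sf\|_\infty\le C\|f\|_\infty,\qquad \|f-Sf\|_\infty\le Cm^{-r}\|f\|_{C^r}.
\end{equation}
If $r$ is an integer, then for all $f\in C(J)$,
\begin{equation}\label{modulus}
\|f-Sf\|_\infty\le C\big(\omega_r(f,1/m)+m^{-r}\|f\|_\infty\big).
\end{equation}
Here $\omega_r$ is the modulus of smoothness of order $r$, and $C$ depends only on $r$ and $L$.
\end{theorem}

For $r\ge2$ a term besides $\omega_r$ is unavoidable in \eqref{modulus}, because $tQ(t)\notin E(\Lambda)$.

\begin{proof}
\emph{Step 1: choice of centers.} Take $p=r$. Go through $\Lambda$ in order of nondecreasing $\nu_\lambda$, and select $\lambda$ if it is at distance at least $28\nu_\lambda$ from all points already selected. Call the selected points $c_1<\dots<c_I$ and put $\nu_i=\nu_{c_i}$. Then
\begin{equation}\label{sep}
|c_i-c_j|\ge28\max(\nu_i,\nu_j)\qquad(i\ne j).
\end{equation}
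For each $\lambda\in\Lambda$ there is $j$ with $\nu_j\le\nu_\lambda$ and $|\lambda-c_j|\le28\nu_\lambda$. Hence for each $\mu\in\Lambda$ there is $j$ with $\nu_j+|\mu-c_j|\le29\rho(\mu)$. Assign $\mu$ to a nearest center $c_i$. If $i\ne j$, then \eqref{sep} gives $\nu_i\le|\mu-c_j|/14$. In both cases
\[
\nu_i+|\mu-c_i|\le32\rho(\mu).
\]

All exponents within $\nu_i$ of $c_i$ are assigned to $c_i$. Let $A_i$ consist of these, together with the other exponents assigned to $c_i$ on one side of it. We choose the side that maximizes $s_i=\sum_{\mu\in A_i}(\nu_i+|\mu-c_i|)^{-1}$. Then
\[
\sum_is_i\ge\frac1{64}M_r(\Lambda,m)\ge14L.
\]

\emph{Step 2: the denominator.} Divide $J$, from left to right, into intervals $J_i$ of length $\ell_i=Ls_i/\sum_js_j\le s_i/14$. Take affine functions $H_i$ of slope $c_i$ such that $H_i=H_{i+1}$ at the common endpoint of $J_i$ and $J_{i+1}$. Put $Q=\sum_ie^{H_i}$.

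Let $|g^{(j)}|\le X+Ym^j$ for all $j$. Suppose the right side was chosen for $A_i$. Translate $J_i$ to $[-\ell_i,0]$ and apply Lemma \ref{local} with $A=A_i-c_i$, $\nu=\nu_i$ and $w=c_{i+1}-c_i$. If $i=I$, use any sufficiently large $w$. Here $\tau=\sigma(c_i,\nu_i)\le m^{-r}$.

The maximum in the lemma is at most $1$ on $J_i$. At points of $J$ to the right of $J_i$ it equals $e^{H_{i+1}-H_i}$. At points to the left it is at most $e^{H_{i-1}-H_i}$, by \eqref{sep}. If the left side was chosen, we argue in the same way after reflection. In either case we obtain $P_i\in E(A_i-c_i)$ with
\[
e^{H_i}|g-P_i|\le(Xm^{-r}+Y)\sum_{|j-i|\le1}e^{H_j}\quad\text{on }J.
\]
Thus $P=\sum_ie^{H_i}P_i\in E(\Lambda)$ depends linearly on $g$, and
\begin{equation}\label{glue}
|g-P/Q|\le3(Xm^{-r}+Y)\quad\text{on }J.
\end{equation}

\emph{Step 3: smoothing and sampling.} Extend $f$ to $\mathbb R$ by a linear operator bounded in both the uniform and the $C^r$ norm. Let $g$ be the convolution of the extension with $m\kappa(m\,\cdot)$, where $\hat\kappa$ is smooth, even, real, supported in $[-1,1]$ and equal to $1$ near $0$. Then $|f-g|\le Cm^{-r}\|f\|_{C^r}$ on $J$, and
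\[
|g^{(j)}|\le Cm^j\|f\|_\infty,\qquad |g^{(j)}|\le C(1+m^{j-r})\|f\|_{C^r}.
\]
These are the usual convolution estimates for $j\le\lceil r\rceil$. Bernstein's inequality extends them to all $j$ with the same constant. By \eqref{glue}, the operator $Tf=P/Q$ satisfies both bounds in \eqref{jack}.

Let $\Pi$ be continuous piecewise Lagrange interpolation of degree $\lceil r\rceil$ at the nodes $kL/N$. It also satisfies \eqref{jack}, and therefore so does $S=T\Pi$. Finally, \eqref{jack} bounds $\|f-Sf\|_\infty$ by a constant times
\[
\inf_{g\in C^r(J)}\big(\|f-g\|_\infty+m^{-r}\|g\|_{C^r}\big).
\]
For integer $r$ this $K$-functional is at most $C(\omega_r(f,1/m)+m^{-r}\|f\|_\infty)$; see \cite[Chapter 6]{DL}.
\end{proof}

\subsection{Lower Bound for the Convergence Rate}

\begin{theorem}[Converse Inequality]\label{converse}
Let $r\ge1$ and $0<p<(r+1)/2$. There are $c_r>0$ and $m_0=m_0(p,r,L)$ such that, for every $\Lambda$ and every $m\ge m_0$,
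\[
M_p(\Lambda,m)\le\frac L{1000}\quad\Longrightarrow\quad\mathcal E_r(\Lambda,L)\ge c_rm^{-r}.
\]
\end{theorem}

\begin{proof}
Throughout, $m$ is large in terms of $p,r,L$ only. The test function has a slow part and a small fast part. We use the fast part where the exponents are concentrated, and the slow part elsewhere.

\emph{Step 1: the test function.} Put
\[
a=\frac1{4L+4},\quad b=4m,\quad\eta=m^{-r},\quad
\vartheta(t)=4at+2\eta\cos bt,\quad f=\tan(\vartheta/2).
\]
On $J$ we have $|\vartheta|\le2$, and $\|f\|_{C^r}$ is bounded in terms of $r$. Suppose that $\|f-P_0/Q_0\|_\infty\le\varepsilon\le1/2$. It suffices to prove $\varepsilon\ge c\eta$ with $c$ absolute.

Set $P=Q_0+iP_0$ and $Q=Q_0-iP_0$. Since $e^{i\vartheta}=(1+if)/(1-if)$, the function $Q$ has no zero in $J$ and $|e^{i\vartheta}-P/Q|\le4\varepsilon$. Define
\[
F_1=2i\eta e^{4iat}\cos(bt)\,Q,\qquad F=e^{4iat}Q-P+F_1.
\]
With $\varepsilon'=4\varepsilon+2\eta^2$, we have on $J$
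\begin{equation}\label{Fsmall}
|F|\le\varepsilon'|Q|,\qquad|F_1|\le2\eta|Q|.
\end{equation}

\emph{Step 2: properties of $\rho$.} For each $x$ there is $\lambda\in\Lambda$ with $\rho(x)\ge\rho(\lambda)+|x-\lambda|$. Therefore $\int_{\mathbb R}\rho^{-2}\le2M_p(\Lambda,m)$. Next,
\begin{equation}\label{sparse}
\rho(x)\ge2m\quad\Longrightarrow\quad\sigma(x,\rho(x)/4)\ge m^{-p}.
\end{equation}
Indeed, let $\lambda$ be an exponent nearest to $x$. If $|x-\lambda|\ge\rho(x)/4$, the product equals $1$. Otherwise $\nu_\lambda>3\rho(x)/4$, so $m\le\rho(x)/2<\nu_\lambda$. Since $|\mu-\lambda|\le2|\mu-x|$ for all $\mu\in\Lambda$, we get $\sigma(x,\rho(x)/4)\ge\sigma(\lambda,\rho(x)/2)>m^{-p}$.

Put $k=p\log_2m$. Counting factors in \eqref{sparse} shows that, when $\rho(x)\ge2m$,
\begin{equation}\label{count}
\#\{\mu:|\mu-x|\le\rho(x)/8\}\le k,\qquad\#\{\mu:|\mu-x|\le1\}\le2p.
\end{equation}

\emph{Step 3: the weights.} Let $R_\mu=\rho(\mu)/20$. The Lipschitz property gives
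\begin{equation}\label{radius}
|x-\mu|\le R_\mu\quad\Longrightarrow\quad R_\mu\le\rho(x)/19.
\end{equation}
Choose $h$ with $h'(-\infty)=0$ and
\[
h''(x)=\rho(x)^{-2}+8\sum_{\mu\in\Lambda}R_\mu^{-2}\mathbf 1_{\{|x-\mu|<R_\mu\}}.
\]
Then $\int h''\le322M_p(\Lambda,m)\le L$, so Lemmas \ref{dual} and \ref{interp} apply. Let $\Phi$ correspond to $Q$ as in Lemma \ref{dual}.

For $R>0$ put
\[
v_R(z)=\log\frac{|z|}R+\frac12\Big(1-\frac{|z|^2}{R^2}\Big)\quad\text{if }|z|<R,
\]
and $v_R(z)=0$ otherwise. This function is nonincreasing in $R$, and
\[
\log\min(1,|z|/R)\le v_R\le0,\qquad\Delta v_R=2\pi\delta_0-2R^{-2}\mathbf 1_{\{|z|<R\}}.
\]

\emph{Step 4: the concentrated exponents.} Let $G=\{\lambda\in\Lambda:\rho(\lambda)\le4m\}$ and $\zeta_\pm=i(4a\pm b)$. Set
\[
Z=\Lambda\cup(\Lambda+4ia)\cup(G+\zeta_+)\cup(G+\zeta_-),\qquad
V(z)=\sum_{\zeta\in Z}v_{R_{\operatorname{Re}\zeta}}(z-\zeta).
\]
At most four points of $Z$ have the same real part, so $\Delta(h+V)\ge\varpi:=\rho(x)^{-2}$.

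Choose $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2/m$, equal to $1$ where $\rho(x)\le5m$ and $y\ge3m$, and equal to $0$ where $\rho(x)\ge6m$ or $y\le2m$. The function $V$ is supported on discs around the points of $Z$. The discs around $G+\zeta_+$ have radius at most $m/5$, so $\chi=1$ on them. On all the other discs $\chi=0$, by \eqref{radius}. Hence $|\nabla\chi|^2e^{-2V}/\varpi\le144$ almost everywhere.

Apply Lemma \ref{interp} to $\Theta=\Phi(\cdot-\zeta_+)$. It gives $\Psi_1$ with $\|\Psi_1\|\le C\|\Phi\|$, where $C$ is absolute, such that $\Psi_1(\lambda+\zeta_+)=\Phi(\lambda)$ for $\lambda\in G$ and $\Psi_1=0$ on the rest of $Z$. Put
\[
\Phi_0=\Psi_1(\cdot+\zeta_+)+\Psi_1(\cdot+\zeta_-),\qquad\Phi_1=\Phi-\Phi_0.
\]
Then $\Phi_1$ vanishes on $G$, $\|\Phi_1\|\le C\|\Phi\|$, and
\begin{equation}\label{first}
\langle\Psi_1,F\rangle=i\eta\langle\Phi_0,Q\rangle.
\end{equation}

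\emph{Step 5: the remaining exponents.} In this step constants may depend on $p,r,L$. Fix $\gamma\in(0,1]$ with $(2+\gamma)p-1<r$.

Let $B$ be the set of exponents that can be reached from $\Lambda\setminus G$ by zero or more steps within $\Lambda$, each of length at most $3a$. By \eqref{count}, such a chain moves at most $3ak<m/4$ from its starting point. Thus $\rho>3m$ on $B$. Write $D(z)=\dist(z,B+4ia)$, with $D=\infty$ if $B$ is empty, and now set
\[
Z=\Lambda\cup(\Lambda+4ia),\qquad\chi=\min\{1,(2-D/a)_+\},\qquad\Omega=\{a\le D\le2a\}.
\]
Then $|\nabla\chi|\le a^{-1}\mathbf 1_\Omega$ almost everywhere. Every point of $\Omega$ is at distance at least $a$ from $Z$ and has $\rho(x)\ge3m-1$. Take
\[
V(z)=\sum_{\mu\in\Lambda}\Big[v_{R_\mu}(z-\mu)+(1+\gamma)v_{R_\mu}(z-\mu-4ia)-\gamma v_{3a}(z-\mu-4ia)\Big].
\]
Since $R_\mu\ge3a$, we have $V\le0$, and $V$ has the singularities required in Lemma \ref{interp}. Moreover,
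\[
\Delta(h+V)\ge\rho(x)^{-2}+\gamma\mathbf 1_{\{D<3a\}}.
\]
So we can choose a continuous $\varpi$ with $\varpi\ge\gamma$ on $\Omega$.

For $z\in\Omega$, both $|z-\mu|$ and $|z-\mu-4ia|$ are at least $\max(a,|x-\mu|)$. Using \eqref{radius}, \eqref{sparse} and the second bound in \eqref{count}, we obtain
\begin{equation}\label{Vbound}
e^{-V}\le\big(a^{2p}\sigma(x,\rho(x)/4)\big)^{-(2+\gamma)}\le Cm^{(2+\gamma)p}\quad\text{on }\Omega.
\end{equation}

We also need that $\Omega$ carries little of the norm of any $\Theta\in\mathcal F$. Let $z\in\Omega$ and $d=m/(10k)$. By \eqref{count} and \eqref{radius}, $h''\le Ck/m^2$ on $[x-d,x+d]$. On that interval $h$ therefore differs from its tangent at $x$ by at most a constant. The sub-mean value inequality for $z'\mapsto|\Theta(z')e^{-h'(x)z'}|^2$ gives
\[
|\Theta(z)|^2e^{-2h(x)}\le\frac C{d^2}\int_{|z'-z|<d}|\Theta|^2e^{-2h}.
\]
By \eqref{count}, any disc of radius $d$ meets $\Omega$ in area at most $4\pi a^2k$. Integration over $\Omega$ yields
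\begin{equation}\label{carleson}
\int_\Omega|\Theta|^2e^{-2h}\le Ck^3m^{-2}\|\Theta\|^2.
\end{equation}

Apply Lemma \ref{interp} to $\Theta=\Phi_1(\cdot-4ia)$. By \eqref{Vbound} and \eqref{carleson}, it gives $\Psi_2$ with
\[
\|\Psi_2\|\le C\big(1+k^{3/2}m^{(2+\gamma)p-1}\big)\|\Phi\|=o(\eta^{-1})\|\Phi\|
\]
as $m\to\infty$, uniformly in $\Lambda$. We have $\Psi_2=0$ on $\Lambda$. We also have $\Psi_2(\lambda+4ia)=\Phi_1(\lambda)$ for every $\lambda\in\Lambda$, because $\chi=1$ on $B+4ia$ and $\Phi_1=0$ on $\Lambda\setminus B\subset G$. Hence
\begin{equation}\label{second}
\langle\Psi_2,F-F_1\rangle=\langle\Phi_1,Q\rangle.
\end{equation}

\emph{Step 6: conclusion.} Combine \eqref{first}, \eqref{second}, \eqref{Fsmall} and Lemma \ref{dual}:
\[
\|\Phi\|^2=\langle\Phi_0+\Phi_1,Q\rangle
\le\Big(C\frac{\varepsilon'}\eta+o(1)\frac{\varepsilon'+2\eta}\eta\Big)\|\Phi\|^2.
\]
Here $C$ is the absolute constant of Step 4. For large $m$ this bounds $\varepsilon'/\eta$ below by a positive absolute constant. Since $\varepsilon'=4\varepsilon+2\eta^2$, the same holds for $\varepsilon/\eta$.
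\end{proof}

\subsection{Characterization of the Admissible Mixtures}

Let $\Lambda_n$ be any set of $n$ real exponents, for $n=1,2,\dots$. The sets need not be nested. Since $M_p(\Lambda_n,m)\le n/m$, Theorem \ref{converse} with $p=1/2$ shows that $\mathcal E_r(\Lambda_n,L)$ is never $o(n^{-r})$. We say that $(\Lambda_n)$ \emph{attains order $r$} if
\[
\mathcal E_r(\Lambda_n,L)=O(n^{-r})\quad\text{for every }L>0.
\]
Consider the condition
\begin{equation}
\sup_{\delta>0}\ \liminf_{n\to\infty}M_p(\Lambda_n,\delta n)=\infty.\tag{$\mathrm M_p$}
\end{equation}

\begin{theorem}[M\"untz-Type Criterion]\label{criterion}
Let $r\ge1$. Condition $(\mathrm M_r)$ implies that $(\Lambda_n)$ attains order $r$. This in turn implies $(\mathrm M_p)$ for all $0<p<(r+1)/2$. Consequently:
\begin{enumerate}
\item $(\Lambda_n)$ attains every order if and only if $(\mathrm M_p)$ holds for every $p>1$.
\item $(\Lambda_n)$ attains some order $r>1$ if and only if $(\mathrm M_p)$ holds for some $p>1$.
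\end{enumerate}
\end{theorem}

\begin{proof}
Assume $(\mathrm M_r)$ and fix $L$. For some $\delta>0$ and all large $n$, Theorem \ref{direct} applies with $m=\delta n$. It gives $\mathcal E_r(\Lambda_n,L)=O(n^{-r})$.

Conversely, suppose $\mathcal E_r(\Lambda_n,L)\le C_Ln^{-r}$, and choose $\delta$ with $c_r\delta^{-r}>C_L$. The conclusion of Theorem \ref{converse} fails for $m=\delta n$. Hence $M_p(\Lambda_n,\delta n)>L/1000$ for all large $n$. Since $L$ is arbitrary, $(\mathrm M_p)$ holds.

The two equivalences follow, because $(r+1)/2$ exceeds $1$ when $r>1$ and tends to infinity with $r$. Order $1$ needs no hypothesis, since $M_1(\Lambda_n,m)=n/m$.
\end{proof}

\subsection{The Critical Growth of the Exponents}

\begin{theorem}[Threshold and Dichotomy]\label{threshold}
\leavevmode
\begin{enumerate}
\item If $\diam\Lambda_n=o(n^2/\log n)$, then $(\Lambda_n)$ attains every order.
\item Let $\lambda_1<\lambda_2<\cdots$ and $\Lambda_n=\{\lambda_1,\dots,\lambda_n\}$. If $\lambda_n=O(n^2/\log n)$, then $(\Lambda_n)$ attains every order.
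\item For such a sequence, suppose that the gaps $\lambda_{n+1}-\lambda_n$ are nondecreasing and that $\lambda_n$ is not $O(n^2/\log n)$. Then $(\Lambda_n)$ attains no order $r>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $p\ge1$ and $K>0$. Let $k\le n$ be at least a fixed positive multiple of $n$, and let $2\le m\le\min(n,Kpk)$. Consider a block of at least $k/2$ consecutive exponents, of diameter at most $Kk^2/\log n$. We claim that for large $n$ it contributes at least $1/(216Kp)$ to $M_p(\Lambda_n,m)$.

The block contains at least $k/(3\ell)$ disjoint runs of $\ell=\lceil p\log n\rceil\le2p\log n$ consecutive exponents. At least half of the runs have diameter at most $12Kpk$. For $\lambda$ in such a run,
\[
\sigma(\lambda,36Kpk)\le3^{-\ell}\le m^{-p},
\]
so $\rho(\lambda)\le36Kpk$. This holds for at least $k/6$ exponents, which proves the claim.

For (1), use $k=n$ and $m=\min(1,Kp)\,n$. Since $K$ can be arbitrarily small, $(\mathrm M_p)$ holds.

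For (2), fix $N$ and use the disjoint blocks of indices $(k/2,k]$, where $k=\lfloor2^{-j}n\rfloor$ and $0\le j<N$. One value of $K$, independent of $N$, serves for all of them when $n$ is large. With $\delta=\min(1,Kp2^{-N})$ we obtain $M_p(\Lambda_n,\delta n)\ge N/(216Kp)$. Thus $(\mathrm M_p)$ holds again. Theorem \ref{criterion} now gives (1) and (2).

For (3), suppose some order above one is attained. By Theorem \ref{criterion}, there are $p>1$ and $\delta>0$ with $M_p(\Lambda_n,\delta n)\ge4$ for all large $n$. Necessarily $\delta\le1/4$. Put $m=\delta n$, $k=\lfloor m\rfloor$ and $d=\lambda_{k+1}-\lambda_k$. Fix $K>2/(p-1)$, and suppose that $d>Kn/\log n$ for some large $n$.

If $\lambda\in\Lambda_n$ and $\lambda>\lambda_k+n$, the exponents within $n$ of $\lambda$ are $d$-separated. Therefore
\[
\log\frac1{\sigma(\lambda,n)}\le\log n+2\sum_{j\ge1}\log^+\frac n{jd}\le\log n+\frac{2n}d<p\log m,
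\]
and so $\nu_\lambda>n$. It follows that $\rho(\mu)\ge n$ for every exponent $\mu>\lambda_k+2n$. There are at most $k+2n/d$ other exponents, and $\rho\ge m$ at each. Hence
\[
M_p(\Lambda_n,m)\le1+\frac{k+2n/d}m<4,
\]
a contradiction.

So the gap with index $\lfloor\delta n\rfloor$ is at most $Kn/\log n$ for all large $n$. This gives $\lambda_{k+1}-\lambda_k=O(k/\log k)$ and therefore $\lambda_n=O(n^2/\log n)$, contrary to the hypothesis.
\end{proof}

\section{Results}

Fix $q>0$ with $q\ne1$. For increasing slopes $\theta_j$ with nondecreasing gaps, Theorems \ref{direct} and \ref{threshold} settle the second-order question of \cite{SS} for the first family in \eqref{mix}. In the variable $t$, the inequality
\[
R(f;\Lambda_n)\le C\big(\omega_2(f,1/n)+n^{-2}\|f\|_\infty\big)
\]
holds on every compact interval, with $C$ independent of $f$ and $n$, if and only if $\theta_n=O(n^2/\log n)$. When it holds, so do the inequalities of all higher orders.

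For the second family, any distinct powers $\alpha_j\in(0,1]$ attain every order on compact subintervals of $(0,\infty)$. So do the powers $x^{k^\beta}$ with $1<\beta<2$, whose span is not dense.

The dichotomy needs some regularity of the gaps. Fix $k\ge2$, and let $\Lambda_n$ consist of groups of $k$ exponents, with one smaller group if necessary. Suppose each group has diameter at most $1$ and the groups are at least $n^2$ apart. In a full group, $\sigma(\lambda,\nu)=\nu^{-k}$ for $1\le\nu\le n^2$, so $(\mathrm M_p)$ holds exactly for $p\le k$. These mixtures attain all orders up to $k$ and none above $2k-1$.

\section{Conclusions}

The sums $M_p$ decide whether a prescribed mixture attains any order above the first, and whether it attains all orders. On both questions, linear sampling operators with a fixed positive denominator do as well as arbitrary quotients adapted to the target.

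Two matters are not settled here. First, let $p^*$ be the supremum of the $p$ for which $(\mathrm M_p)$ holds. If $1<p^*<\infty$, we only place the supremum of the attained orders in $[p^*,2p^*-1]$. Second, smoothness is measured in $t$, on compact intervals. This agrees with smoothness in $x$ on compact subintervals of $(0,\infty)$. Smoothness in $x$ up to the point $x=0$, where the changes of variable are singular, requires a separate analysis.

\section*{Symbols and Notation}

\begin{center}
\begin{tabular}{cl}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$E(\Lambda)$&Exponential sums with exponents in $\Lambda$\\
$R(f;\Lambda)$&Best uniform error by quotients of such sums\\
$\mathcal E_r(\Lambda,L)$&Worst error over the unit ball of $C^r[0,L]$\\
$\sigma(x,\nu)$&Concentration product at $x$ and scale $\nu$\\
$\nu_\lambda$, $\rho$&Critical scale at $\lambda$, and its Lipschitz regularization\\
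$M_p(\Lambda,m)$&The sum of $1/\rho$ over $\Lambda$\\
$\mathcal F$&Entire functions square integrable against $e^{-2h}$\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{local}}

\begin{proof}
Let $t_0=s/14$ and $\mathcal D=\prod_{d\in A}(\partial_t-d)$, whose kernel is $E(A)$. Let $P_g\in E(A)$ have the same derivatives as $g$ at $t_0$, up to order $\#A-1$. Expanding the product gives
\[
|\mathcal Dg|\le X\prod_{d\in A}(1+|d|)+Y\prod_{d\in A}(m+|d|)=:U.
\]

Suppose $u(t_0)=0$ and $|u'-du|\le e^{v|t-t_0|}$ on one side of $t_0$. Variation of constants bounds $|u|$ by $e^{v|t-t_0|}/(v-d)$ on the right, and by $e^{v|t-t_0|}/(v+d)$ on the left, whenever the denominator is positive. Applying this to the factors of $\mathcal D$ in turn, we get
\begin{equation}\label{volterra}
|g(t)-P_g(t)|\le
\begin{cases}
Ue^{7\nu(t_0-t)}\prod_{d\in A}(7\nu+d)^{-1},&t\le t_0,\\[2pt]
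Ue^{w(t-t_0)}\prod_{d\in A}(w-d)^{-1},&t\ge t_0.
\end{cases}
\end{equation}

Let $\xi\in\{1,m\}$, so that $\xi\le\nu$. If $|d|\le\nu$, then
\[
\frac{\xi+|d|}{7\nu+d}\le\frac{\max(\xi,|d|)}{\nu}\,e^{-\nu/(\nu+|d|)},\qquad
\frac{\xi+|d|}{w-d}\le\frac{\max(\xi,|d|)}{\nu}.
\]
If $\nu<d\le w/2$, then
\[
\frac{\xi+d}{7\nu+d}\le1-\frac{6\nu}{7\nu+d}\le e^{-\nu/(\nu+d)},\qquad
\frac{\xi+d}{w-d}\le1+\frac\nu d\le e^{2\nu/(\nu+d)}.
\]
The two bounds in \eqref{volterra} are therefore at most $X\tau+Y$ times, respectively,
\[
e^{-\nu s+7\nu(t_0-t)}\le e^{-7\nu(t+\ell)}
\quad\text{and}\quad
e^{2\nu s+w(t-t_0)}\le e^{wt}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{dual}}

\begin{proof}
Put $K(t)=\int_{\mathbb R}e^{2(xt-h(x))}\,dx$. This function is infinite outside $J$, bounded below by a positive constant on $J$, and finite on the nonempty interval $(h'(-\infty),h'(+\infty))$.

If $\Psi\in\mathcal F$, the sub-mean value inequality shows that $\int|\Psi(x+iy)|^2\,dy$ is locally bounded in $x$. By the Paley--Wiener theorem for strips \cite{PW}, such a function has the form $\Psi(z)=\int\psi(t)e^{zt}\,dt$, with $\psi e^{xt}\in L^2(\mathbb R)$ for every $x$. The theorems of Plancherel and Tonelli give $\|\Psi\|^2=\int|\psi|^2K$. In particular $\psi$ vanishes where $K=\infty$, and $\langle\Psi,F\rangle=\int_J\psi F$.

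Take $\Phi(z)=\int_J\overline{Q(t)}K(t)^{-1}e^{zt}\,dt$. Then $\|\Phi\|^2=\int_J|Q|^2/K=\langle\Phi,Q\rangle$, and this number is positive and finite. The stated bound is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Lemma \ref{interp}}

\begin{proof}
We use H\"ormander's theorem \cite[Theorem 2.2.1$'$]{H} in the following form. Let $\varphi$ be subharmonic on $\mathbb C$, with $\Delta\varphi\ge\varpi$ for a positive continuous $\varpi$. Then $\bar\partial u=g$ has a solution with
\[
\int|u|^2e^{-2\varphi}\le C\int|g|^2\varpi^{-1}e^{-2\varphi}
\]
whenever the right side is finite, with $C$ absolute.

Take $\varphi=h+V$ and $g=\Theta\,\bar\partial\chi$. Then $\Psi=\chi\Theta-u$ is entire, so $u$ is continuous. Since $e^{-2V}$ is not integrable near any point of $Z$, the function $u$ vanishes on $Z$. Since $V\le0$, the estimate for $u$ gives the required bound for $\|\Psi\|$.
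\end{proof}

\end{document}
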